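\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\non}{\mathord{\sim}}
\newcommand{\To}{\Rightarrow}
\newcommand{\BEL}{\mathsf{B}}
\newcommand{\OBL}{\mathsf{O}}
\newcommand{\DES}{\mathsf{D}}
\newcommand{\GOAL}{\mathsf{G}}
\newcommand{\INT}{\mathsf{I}}
\newcommand{\INTS}{\mathsf{SI}}
\newcommand{\OUT}{\mathsf{U}}
\newcommand{\Lit}{\mathrm{Lit}}
\newcommand{\HB}{\mathit{HB}}
\newcommand{\Convert}{\mathrm{Convert}}
\newcommand{\Conflict}{\mathrm{Conflict}}
\newcommand{\Opp}{\mathrm{Opp}}
\newcommand{\body}{\mathit{body}}
\newcommand{\conv}{\mathit{conv}}
\newcommand{\pass}{\mathit{pass}}
\newcommand{\app}{\mathit{app}}
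\newcommand{\some}{\mathit{some}}
\newcommand{\out}{\mathit{out}}
\newcommand{\Inf}{\mathit{inf}}

\title{Computing Extensions in the Defeasible Logic of Goals:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Governatori, Olivieri, Scannapieco, Rotolo and Cristani introduced a modal
defeasible logic of desires, goals and intentions. Their main theorem is that
the conclusions of a finite theory of size $S$ can be computed in time $O(S)$,
where an operation on the superiority relation counts as one step. We prove this
with a different algorithm. The proof conditions are read as an AND/OR network,
which is evaluated by the counter method for Horn clauses. One count and two
short inductions replace fifteen lemmas. When every elementary step is charged,
the time is $O(S+W)$, where $W$ sums the length of the shorter head over all
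pairs in the superiority relation. The bound $O(S)$ cannot hold in that stricter
sense: a deterministic algorithm may need $\Omega(S^2)$ look-ups of the relation.
\end{abstract}

\section{Introduction and motivation}

How hard is it for an agent to work out what she should pursue? In the logic of
\citet{goal}, an agent has rules for beliefs, rules for obligations, and rules
that rank alternative outcomes. Her desires, goals, intentions and social
intentions are derived from these. The \emph{extension} of a theory records
everything that can be proved or refuted in each mode. The main result of that
paper is that a sound and complete algorithm computes the extension of any finite
theory in time $O(S)$, where $S$ counts rules and occurrences of literals.

The original algorithm rewrites the theory after each conclusion. It deletes
premises, rules and priorities, and it shortens chains of alternatives in a way
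that depends on the mode. Each rewriting then has to be shown to preserve the
extension. We look for a proof that meets two requirements.

\paragraph{Desideratum 1: One argument for all conclusions.}
Correctness should not need separate cases for the six modes, or for proofs and
refutations. We achieve this by never changing the theory. The algorithm writes
down a single derivation that contains every conclusion
(Theorem~\ref{thm:correct}). The theory must be finite, but it may be
inconsistent, and its rules and priorities may be cyclic.

\paragraph{Desideratum 2: An explicit account of the cost.}
The size $S$ leaves out the superiority relation, and the original analysis
charges constant time for each operation on that relation. Under this convention
we obtain the bound $O(S)$ for all finite theories. The same count gives the time
when every step is charged (Theorem~\ref{thm:cost}). That time is still $O(S)$ if
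each rule has boundedly many superiors, and it is always $O(S^2)$.

\medskip
Two more literal readings of the original result are not proved here, because
they are false. The bound $O(S)$ fails if look-ups of the superiority relation
are charged one by one (Proposition~\ref{prop:lower}). Also, the pseudo-code in
the arXiv version of \citet{goal} misses a conclusion of a theory with two rules
(Appendix~\ref{app:example}), so the algorithm has to be changed in any case.

\section{The intuition underneath the proof}

Suppose that Bea would like to ski, failing that to hike, and failing that to
read, and that she knows skiing to be impossible:
\[
F=\{\neg\mathit{ski}\},\qquad
r\colon\ \To_{\OUT}\mathit{ski}\odot\mathit{hike}\odot\mathit{read}.
\]
A derivation may record her intention to hike once it contains two earlier lines.
One proves the belief $\neg\mathit{ski}$, and the other refutes the intention to
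ski. The second line is as much a piece of evidence as the first. No proof
condition ever asks that a line be \emph{absent}.

Thus, for a fixed theory, each conclusion waits for an AND/OR combination of
other conclusions. We can give each connective a counter of the inputs it still
needs, and pass on a signal when the counter reaches zero.

It remains to keep the network small, and two kinds of sharing suffice. The test
that $r$ has reached \textit{read} reuses the test that it has reached
\textit{hike}. The test that some rule for a literal is applicable is built once,
and is used against all opposing rules.

\section{Logic}\label{sec:logic}

We recall the logic of \citet{goal}, writing its proof conditions as formulas.

\begin{definition}[Defeasible theory]
The \emph{modes} are $\BEL$ (belief), $\OBL$ (obligation), $\DES$ (desire),
$\GOAL$ (goal), $\INT$ (intention) and $\INTS$ (social intention). $\Lit$ is the
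set of propositional literals, and $\non q$ is the complement of $q$. A
\emph{modal literal} is $Xq$ or $\neg Xq$ with $X\neq\BEL$. We identify $\BEL q$
with $q$.

A \emph{theory} $D=(F,R,>)$ consists of a set $F$ of literals and modal literals,
a set $R$ of rules, and a binary \emph{superiority relation} $>$ on $R$. A rule
$r$ has a \emph{kind} $\BEL$, $\OBL$ or $\OUT$ (outcome), a \emph{body} $A(r)$
made of literals and modal literals, and a non-empty \emph{head}
$C(r)=c_1\odot\dots\odot c_m$ made of literals. A rule of kind $\BEL$ has $m=1$.
\end{definition}

The contraction law for $\odot$ deletes repetitions, so the literals of a head
are taken to be distinct. We write $R[q]$ for the set of rules with $q$ in their
head, and $\HB$ for the set of literals whose atom occurs in $D$.

The relation $\Convert$ consists of the pairs $(\BEL,X)$ with $X\neq\BEL$. The
relation $\Conflict$ consists of $(\BEL,\INT)$, $(\BEL,\INTS)$ and
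$(\OBL,\INTS)$. Put $\Opp(X)=\{X\}\cup\{Y:\Conflict(Y,X)\}$, and write
$T\approx Y$ if $T=Y$, $\Convert(T,Y)$ or $\Convert(Y,T)$.

\begin{definition}[Condition]
A \emph{tagged literal} is $+\partial_Xq$ ($q$ is proved in mode $X$) or
$-\partial_Xq$ ($q$ is refuted in mode $X$). A \emph{condition} is built from
tagged literals by conjunctions and disjunctions of any arity. The empty
conjunction is true and the empty disjunction is false. For a statement $\sigma$
about $D$, the constant $[\sigma]$ is its truth value. A condition \emph{holds
in} a set or list $P$ if it is true when exactly the members of $P$ are true. The
\emph{strong negation} $\psi^*$ of $\psi$ exchanges $\wedge$ with $\vee$ and $+$
with $-$.
\end{definition}

Conditions are monotone: one that holds in $P$ still holds when $P$ grows. By De
Morgan's laws, $\psi^*$ holds in $P$ iff $\psi$ fails in $\{L:L^*\notin P\}$.
Hence equivalent conditions have equivalent strong negations.

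\begin{definition}[Applicable and discarded rules]
Let $\kappa(X)=X$ for $X\in\{\BEL,\OBL\}$, and $\kappa(X)=\OUT$ otherwise. Put
\begin{align*}
\body(r)&=\bigwedge_{Xl\in A(r)}{+\partial_Xl}\ \wedge
          \bigwedge_{\neg Xl\in A(r)}{-\partial_Xl},\\
\conv_X(r)&=[\,r\text{ has kind }\BEL,\ \Convert(\BEL,X),\
          \emptyset\neq A(r)\subseteq\Lit\,]\ \wedge
          \bigwedge_{l\in A(r)\cap\Lit}{+\partial_Xl}.
\end{align*}
The condition $\pass_X(c)$ for moving past an element $c$ of a head is true for
$X\in\{\BEL,\DES\}$. For the other modes,
\begin{align*}
\pass_{\OBL}(c)&={+\partial_{\OBL}c}\wedge{-\partial_{\BEL}c},&
\pass_{\INT}(c)&={+\partial_{\BEL}\non c}\wedge{-\partial_{\INT}c},\\
\pass_{\GOAL}(c)&={-\partial_{\GOAL}c},&
\pass_{\INTS}(c)&=({+\partial_{\BEL}\non c}\vee{+\partial_{\OBL}\non c})
                  \wedge{-\partial_{\INTS}c}.
\end{align*}
A rule $r$ with head $c_1\odot\dots\odot c_m$ is \emph{applicable} for $X$ at
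$c_i$ when
\begin{equation}\label{eq:app}
\app_X(r,c_i)=\conv_X(r)\vee\Bigl([\,r\text{ has kind }\kappa(X)\,]\wedge
\body(r)\wedge\bigwedge_{j<i}\pass_X(c_j)\Bigr)
\end{equation}
holds, and it is \emph{discarded} there when $\app_X(r,c_i)^*$ holds.
\end{definition}

\begin{definition}[Proof conditions]
Each tagged literal $L$ has a condition $\varphi(L)$. For desires,
\begin{equation}\label{eq:des}
\varphi(+\partial_{\DES}q)=[\DES q\in F]\vee\biggl([\neg\DES q\notin F]\wedge
\bigvee_{r\in R[q]}\Bigl(\app_{\DES}(r,q)\wedge
\bigwedge_{\substack{s\in R[\non q]\\ s>r}}\app_{\DES}(s,\non q)^*\Bigr)\biggr).
\end{equation}
For the other modes, let $\some_X(q)=\bigvee_{r\in R[q]}\app_X(r,q)$. An opposing
rule $s\in R[\non q]$ is out of play in mode $Y$ if it is discarded, overridden
by a prevailing mode, or beaten by a superior rule:
\begin{equation}\label{eq:out}
\out_Y(s,\non q)=\app_Y(s,\non q)^*\ \vee
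\bigvee_{T:\,\Conflict(T,Y)}\some_T(q)\ \vee
\bigvee_{T\approx Y}\ \bigvee_{\substack{t\in R[q]\\ t>s}}\app_T(t,q).
\end{equation}
For $X\neq\DES$,
\begin{equation}\label{eq:other}
\begin{split}
\varphi(+\partial_Xq)=[Xq\in F]\vee\Bigl(&[\,\neg Xq\notin F,\text{ and }
Y\non q\notin F\text{ for all }Y\in\Opp(X)\,]\\
&\wedge\some_X(q)\wedge
\bigwedge_{s\in R[\non q]}\ \bigwedge_{Y\in\Opp(X)}\out_Y(s,\non q)\Bigr).
\end{split}
\end{equation}
For every mode, $\varphi(-\partial_Xq)=\varphi(+\partial_Xq)^*$.
\end{definition}

\begin{definition}[Proof and extension]
A \emph{proof} is a finite list of tagged literals in which the condition
$\varphi(L)$ of each line $L$ holds in the preceding lines. We write $D\vdash L$
if $L$ occurs in a proof. The \emph{extension} $E(D)$ is the set of tagged
literals $L$ over $\HB$ with $D\vdash L$.
\end{definition}

\paragraph{Relation to the original wording.}
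These formulas transcribe Definitions 5--14 of \citet{goal}, whose text needs
interpretation in three places.
\begin{enumerate}
\item We obtain all negative conditions by strong negation, as the authors
prescribe. This corrects a misprinted $\in$ in their Definition 10(1), and it
supplies the case of beliefs, which their Definition 14 omits.
\item In their Definition 13 we let the quantifier on $Y$ cover clause (2.3.2) as
well, and we read clause (2.3.2.1) as ``$t>s$ and $T\approx Y$''. Reading it as
an implication would add to \eqref{eq:out} the disjuncts $\some_T(q)$ for
$T\not\approx Y$.
\item Our $\pass_{\GOAL}$ follows their explanation of goals. Since no mode
conflicts with $\GOAL$, a literal reading of their Definition 9 would make
$\pass_{\GOAL}$ false.
\end{enumerate}
The proofs below apply unchanged to the alternative readings in items 2 and 3,
and to agents for which only some of the conversions are enabled.

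\section{Algorithmic results}

From now on $D$ is finite. Its atoms and rules are numbered consecutively, and
$>$ is given as a list of pairs. Steps are counted on a random access machine.

\subsection{Notation for the algorithm}\label{sec:notation}

A rule with more than one literal in its head is not of kind $\BEL$, so
$\conv_X(r)$ is false for it. Therefore \eqref{eq:app} gives the equivalence
\begin{equation}\label{eq:chain}
\app_X(r,c_{i+1})\equiv\app_X(r,c_i)\wedge\pass_X(c_i).
\end{equation}

\begin{definition}[Network]
Write out the formulas of Section~\ref{sec:logic} for all modes, rules and
literals in $\HB$, using \eqref{eq:app} at the first element of a head and
\eqref{eq:chain} at the others. The network $N(D)$ has a node for each tagged
literal over $\HB$. For each occurrence of a connective it has a node, and a twin
node for the strong negation. A wire runs from each argument to its connective.
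Each named expression, such as $\app_X(r,q)$ or $\some_X(q)$, is built only once,
and every use of it is a wire from that copy. Finally, each tagged literal $L$
receives one wire, from $\varphi(L)$.
\end{definition}

A \emph{place} is a pair $(t,q)$ with $t\in R[q]$. Put
$\Inf(t,q)=\{s\in R[\non q]:t>s\}$. The relation $>$ appears only in the last
conjunction of \eqref{eq:des} and the last disjunction of \eqref{eq:out}. The
wires into these nodes and their twins are the \emph{priority wires}; all others
are \emph{ordinary}. In both formulas, a node $\app_T(t,q)$ or its twin sends one
wire to the corresponding node of each $s\in\Inf(t,q)$. We call such a family of
wires a \emph{bundle}. As there are six modes, each place has $O(1)$ bundles.

\subsection{Algorithm}

Algorithm~\ref{alg} applies the counter method of \citet{dg} to $N(D)$.

\begin{algorithm}[ht]
\caption{\textsc{Propagate}}\label{alg}
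\begin{algorithmic}[1]
\State build $N(D)$
\State $\mathit{need}(v)\gets$ the number of wires into $v$, for each
       $\wedge$-node $v$
\State $\mathit{need}(v)\gets1$, for each $\vee$-node or tagged literal $v$
\State $Q\gets$ a queue of the nodes $v$ with $\mathit{need}(v)=0$;\quad
       $P\gets$ the empty list
\While{$Q$ is not empty}
  \State remove a node $v$ from $Q$ \Comment{$v$ \emph{fires}}
  \State \textbf{if} $v$ is a tagged literal \textbf{then} append $v$ to $P$
  \For{each wire $v\to w$}
    \State $\mathit{need}(w)\gets\mathit{need}(w)-1$
    \State \textbf{if} $\mathit{need}(w)=0$ \textbf{then} add $w$ to $Q$
  \EndFor
\EndWhile
\State \Return $P$
\end{algorithmic}
\end{algorithm}

\subsection{Computational results}

\begin{definition}[Size and weight]
The \emph{size} $S$ of $D$ counts its rules and its occurrences of literals, as
in \citet{goal}. The \emph{weight} of its superiority relation is
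\[
W=\sum_{t>s}\min\bigl(|C(t)|,|C(s)|\bigr).
\]
\end{definition}

The complexity proof of \citet{goal} charges constant time for any operation on
the superiority relation. Such operations include collecting the rules inferior
to a given rule, comparing them with the rules for a literal, and deleting all
pairs that contain a rule. Their counterparts here are the \emph{bundle
operations}: creating a bundle, raising the counters at its ends by one, and
lowering them by one while reporting those that reach zero. By the
\emph{unit-cost convention} we mean that a bundle operation counts as one step.

\begin{theorem}\label{thm:cost}
On a finite theory of size $S$, \textsc{Propagate} terminates after $O(S)$ bundle
operations and $O(S)$ other steps. Its complexity is thus $O(S)$ under the
unit-cost convention. When every elementary step is charged, it is $O(S+W)$.
\end{theorem}

\begin{theorem}\label{thm:correct}
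\textsc{Propagate} is sound and complete: for every finite theory $D$, it returns
a proof whose lines are exactly the members of $E(D)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. If each rule has at most $d$
superiors, then $W\le d\sum_s|C(s)|\le dS$. So the fully charged time is $O(S)$
for bounded $d$, and it is always $O(S^2)$. If heads have bounded length, it is
$O(S+|{>}|)$.

The next two statements explain why the term $W$ is there. They are proved in
Appendix~\ref{app:props}, and the theorems do not depend on them. Both hold
already for theories with no facts and an acyclic superiority relation.

\begin{prop}\label{prop:lower}
A deterministic algorithm that computes $E(D)$, and learns $>$ by look-ups of the
form ``is $t>s$?'', needs $\Omega(S^2)$ look-ups in the worst case.
\end{prop}

\begin{prop}\label{prop:diam}
If $E(D)$ can be computed in $O(S+|{>}|)$ elementary steps for heads of arbitrary
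length, then $O(n^2)$ steps suffice to decide whether a graph on $n$ vertices has
diameter at most two.
\end{prop}

We know of no such algorithm for this graph problem. The best known methods for
dense graphs use matrix multiplication; see \citet{acim} and \citet{ntv}.

\section{Summary and Related Work}

The proof conditions of the logic already describe a monotone network. Evaluating
it yields the extension, and counting its wires yields the complexity.
Correctness uses only monotonicity. The particular modes, chains and conflicts
matter only in the count.

The logic and the result reproved here are due to \citet{goal}. Their method of
simplifying the theory step by step follows \citet{maher}, who proved linear
complexity for propositional defeasible logic without modes or chains, and
\citet{perm}, who treated obligations and permissions. Maher first eliminates the
superiority relation and then verifies a transition system. He notes the
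resemblance of his algorithm to that of \citet{dg}, and he remarks that
priorities could also be handled directly.

The view of defeasible provability as a monotone fixed point is also known.
\citet{mg} express the non-modal logic by a meta-program. \citet{embed} relate
that program to Kunen's semantics, and they characterise extensions by a monotone
operator on positive and negative conclusions. The principle of strong negation
comes from \citet{flex}.

The closest argument to ours is that of \citet{annot} for annotated defeasible
logic. They ground a meta-program and evaluate it in time linear in the size of
the grounding, which gives a quadratic bound for that logic. The counter method
is Dowling and Gallier's, and the naming of subformulas goes back to
\citet{tseitin}. What we add is the direct application of these ideas to the
logic of goals, with enough sharing to leave $O(S)$ nodes, together with the
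analysis of what priorities between chains cost. No intermediate semantics and no
equivalence between theories is needed.

\appendix

\section{Inferential mechanism example}\label{app:example}

Consider the theory with no facts and
\[
r\colon\ \To_{\OUT}a,\qquad s\colon\ \To_{\OUT}\neg a,\qquad s>r.
\]
By \eqref{eq:des}, $\varphi(-\partial_{\DES}a)$ is equivalent to
$\app_{\DES}(r,a)^*\vee\app_{\DES}(s,\neg a)$. The body of $s$ is empty, so the
second disjunct is true and $D\vdash-\partial_{\DES}a$. In \textsc{Propagate},
the node $\app_{\DES}(s,\neg a)$ fires, and its signal reaches
$-\partial_{\DES}a$ by way of a priority wire.

The algorithm \textsc{DefeasibleExtension} of \citet{goal} misses this
conclusion. It calls its procedure \textsc{Refuted} with mode $\DES$ only for a
literal that has no remaining desire rule. The desire copies of $r$ and $s$ have
empty bodies, so no simplification of bodies deletes them. Their heads can be
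shortened only by \textsc{Refuted} with mode $\DES$. Hence there is no first such
call, and $-\partial_{\DES}a$ is never output.

\section{Complexity, correctness and completeness of \textsc{Propagate}}
\label{app:main}

A node enters $Q$ when its counter starts at zero or reaches zero. Counters only
decrease, so each node fires at most once and the loop terminates. It follows
that an $\wedge$-node is queued exactly when all its inputs have fired, and any
other node exactly when its first input has fired. Every queued node fires.

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
There are at most $S$ rules, at most $S$ places, and at most $2S$ literals in
$\HB$. For each of the six modes, the number of nodes and ordinary wires is
\begin{itemize}
\item $O(1+|A(r)|)$ per rule $r$, for $\body$ and $\conv$;
\item $O(1)$ per place, for $\pass$, $\app$ and $\out$, by \eqref{eq:chain} and
because $\some_T(q)$ is shared;
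\item $O(1+|R[q]|+|R[\non q]|)$ per literal $q$, for $\some$, \eqref{eq:des},
\eqref{eq:other} and the tagged literals.
\end{itemize}
The sum is $O(S)$, and the twins at most double it. One pass over $F$ and $R$
produces the lists $R[q]$ and a table of the facts, so this part of the network
is built in $O(S)$ steps. There are also $O(S)$ bundles.

Each ordinary wire and each bundle is handled at most three times: when it is
created, when the counters are initialised, and when its source fires. This gives
$O(S)$ bundle operations and $O(S)$ other steps.

Now charge every step. A pair $t>s$ puts $s$ into $\Inf(t,q)$ exactly when $q$ is
in $C(t)$ and $\non q$ is in $C(s)$. This happens for at most
$\min(|C(t)|,|C(s)|)$ literals $q$, so there are $O(W)$ priority wires. To find
them, file each pair under its member with the longer head, breaking ties
arbitrarily. For each rule in turn, mark the literals of its head, with their
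positions, in an array indexed by $\HB$. Scan the other head of each pair filed
under that rule for complements of marked literals, and then erase the marks.
This takes $O(S+W)$ steps, and hence so does the whole algorithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
We identify a node with the condition it represents; the node of a tagged literal
represents that literal.

\emph{Soundness.} Every node that has fired holds in the current list $P$. This
follows by induction on the order of firing. A tagged literal joins $P$ as it
fires, a conjunction fires after all its inputs, and a disjunction fires after
one of them; by monotonicity, what holds continues to hold. A tagged literal $L$
fires only after $\varphi(L)$, so $\varphi(L)$ holds in the lines preceding $L$.
Thus $P$ is a proof, and its lines belong to $E(D)$.

\emph{Completeness.} Let $P$ be the final list. Every node that holds in $P$ has
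fired. This follows by induction on the structure of conditions. A tagged literal
in $P$ has fired. If a conjunction (disjunction) holds, then all (some) of its
inputs hold, so these have fired, and so has the node.

Suppose that some proof contains a tagged literal over $\HB$ that is not in $P$,
and let $L$ be the first. The condition $\varphi(L)$ holds in the preceding lines
and mentions only tagged literals over $\HB$. By monotonicity it holds in $P$. So
$\varphi(L)$ has fired, and therefore so has $L$, a contradiction.
\end{proof}

\section{Proofs of the propositions}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take no facts, and rules $t_i\colon\To_{\BEL}p$ and $s_j\colon\To_{\BEL}\neg p$
for $1\le i,j\le n$. Then $S=4n$. Allow only priorities of the form $t_i>s_j$. By
\eqref{eq:out} and \eqref{eq:other}, $D\vdash+\partial_{\BEL}p$ iff every $s_j$
has a superior.

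We use the standard adversary for a conjunction of disjunctions. Answer ``no'' to
a new look-up $t_i>s_j$, unless it is the last unasked pair for that $j$, in
which case answer ``yes''. Suppose that the algorithm stops with some pair
unasked. If all unasked pairs belong to $>$, every $s_j$ has a superior. If none
does, some $s_j$ has no superior. Both relations agree with the answers given, so
the algorithm errs on one of them. Hence it needs $n^2=S^2/16$ look-ups.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diam}]
Given a graph on $\{1,\dots,n\}$, let $\Gamma(v)$ consist of $v$ and its
neighbours. Take no facts and, for all vertices $v$ and $w$,
\[
r_v\colon\ \To_{\OUT}p_1\odot\dots\odot p_n,\qquad
s_w\colon\ \To_{\OUT}\bigodot_{u\in\Gamma(w)}\neg p_u,\qquad
s_w>r_v\iff w\in\Gamma(v).
\]
This theory is built in $O(n^2)$ steps, and $S+|{>}|=O(n^2)$. Every rule is
applicable for $\DES$ throughout its head, and none is discarded. By
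\eqref{eq:des}, $D\vdash+\partial_{\DES}p_u$ iff
$\Gamma(u)\cap\Gamma(v)=\emptyset$ for some $v$, that is, iff some vertex is at
distance more than two from $u$. So the diameter is at most two iff $E(D)$
contains no $+\partial_{\DES}p_u$.
\end{proof}

\end{document}
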